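# SADDLE POINTS AND ANTIJAMMING IN A CLASS OF FEASIBLE DIRECTIONS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether ε-controlled methods of feasible directions can converge to a nondegenerate saddle on the boundary of the feasible set of a $C^2$ problem. In their classical form they can, from an open set of starting points. For suitable data and parameters this happens to Zoutendijk's multistep method, while no infinite sequence of Polak's one step method converges to the saddle.

The answer is reversed by three changes: directions are normalized by a generic ellipsoid, the antijamming test uses a power $q>1$ of the tolerance, and the Armijo test includes the ε-active constraints. If the maximal step is small, every Polak sequence started at a small distance $d$ from the saddle then remains at distance at least $cd^2$, and leaves a fixed neighborhood in $O(\log(1/d))$ iterations. There is no exceptional set of starting points. For Zoutendijk's method, with almost every ellipsoid and initial tolerance, no infinite sequence converges to the saddle.

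## 1. Introduction

Methods of feasible directions prevent jamming by treating as active all constraints whose slack is at most a tolerance ε. Zoutendijk [12] carries the tolerance from one iteration to the next, whereas Polak [9] resets it. Polak and Tishyadhigama [10] wrote the two schemes as one algorithm with a selector and obtained the same conclusion for both: all accumulation points satisfy the F. John condition. This leaves open which F. John points can actually be approached, and whether the selector has a bearing on the matter.

For other first order methods, convergence to saddles is usually excluded by a stable manifold theorem. This was done by Lee et al. [5] for gradient and related methods, by Davis and Drusvyatskiy [1] for proximal methods, which allow constraints, and by Muşat and Boumal [6] for a stabilized Armijo rule. These theorems leave a null set of bad starting points. Kreusser, Osher and Wang [4] lowered the dimension of that set for a class of quadratics by varying the metric. Other remedies use noise [8] or second derivatives [2]. In the negative direction, Nouiehed, Lee and Razaviyayn [7] showed that gradient projection can be attracted from an open set to a saddle whose multiplier vanishes.

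In Section 3 we show that the algorithm of [10] can be attracted from an open set to a completely nondegenerate saddle, and that the outcome can depend on the selector. In Sections 4 and 5 we show that, after the three changes listed in the abstract, antijamming itself repels the iterates from such saddles. To approach a boundary point, the method must repeatedly omit one of the constraints active there. It does so when the projected gradient is negligible in comparison with the slacks. But the resulting step creates a projected gradient comparable to the slacks, and subsequent descent cannot remove its unstable component.

For the modified Polak method with small steps, this gives convergence to a local minimizer from every starting point other than a saddle, with a uniform iteration bound. The assumptions are that the feasible set is compact, that all F. John points are nondegenerate, and that the nonminimizing ones lie on the boundary. No continuous iteration map can have this property when the admissible starting points form a connected set and two minimizers are attracting, because the basins would partition that set into open pieces.

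## 2. The Algorithms and the Antijamming Test Near a Saddle

Consider the problem

(1) $$\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\},$$

where the $f^j:\mathbb R^n\to\mathbb R$ are twice continuously differentiable. Let $\Omega$ be the feasible set, $s_j=-f^j$ the slacks, and $J(\varepsilon,z)=\{j\ge1\mid s_j(z)\le\varepsilon\}$. Given the unit ball $S$ of a norm, put

(2) $$\theta_J(z)=\min_{h\in S}\ \max_{j\in J\cup\{0\}}\langle\nabla f^j(z),h\rangle .$$

The F. John points form the closed set $\Delta=\{z\in\Omega\mid\theta_{J(0,z)}(z)=0\}$. Given $q\ge1$, we say that $\varepsilon>0$ *passes* at $z$ if

(3) $$\theta_{J(\varepsilon,z)}(z)\le-\varepsilon^q .$$

At a point of $\Omega\setminus\Delta$, all small $\varepsilon$ pass.

(4) **Algorithm.**

Parameters: $\alpha,\beta,\gamma\in(0,1)$, $\lambda_s>0$, $\varepsilon_0>0$, and a selector $p=0$ (Polak) or $p=1$ (Zoutendijk).

Step 0: Take $z_0\in\Omega$ and $i=0$.

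Step 1: Stop if $z_i\in\Delta$. Otherwise let $e_i$ be the largest of the numbers $\alpha^k\varepsilon_i$, $k=0,1,\dots$, which passes at $z_i$. Put $J_i=J(e_i,z_i)$ and let $h_i$ solve (2) for $J_i$ and $z_i$.

Step 2: Let $\lambda_i$ be the largest of the numbers $\lambda=\lambda_s\beta^\ell$, $\ell=0,1,\dots$, for which $z_i+\lambda h_i\in\Omega$ and

(5) $$f^j(z_i+\lambda h_i)-f^j(z_i)\le\gamma\lambda\theta_{J_i}(z_i),\qquad j\in K_i .$$

Step 3: Put $z_{i+1}=z_i+\lambda_ih_i$. Put $\varepsilon_{i+1}=\varepsilon_0$ if $p=0$ and $\varepsilon_{i+1}=e_i$ if $p=1$. Increase $i$ by one and return to Step 1. ###

In the *classical version*, which is Algorithm (7) of [10], $S=[-1,1]^n$, $q=1$, $\lambda_s=1$ and $K_i=\{0\}$.

In the *ellipsoidal version*, $S=\{h\mid h^TMh\le1\}$ with $M$ symmetric positive definite, $q>1$, and $K_i=J_i\cup\{0\}$. Euclidean normalization goes back to [12]. The additional tests in (5) hold automatically for affine or concave constraints.

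(6) **Remark.** Both versions have the following properties in a neighborhood of any $z\in\Omega\setminus\Delta$. All $\varepsilon$ below a fixed threshold pass, because their ε-active sets lie in $J(0,z)$. This and (3) bound $|\theta_{J_i}(z_i)|$ away from zero. A positive lower bound on $e_i$ gives one on $\lambda_i$.

Together with the boundedness of $S$, these are the facts used in Theorems (12) and (16) of [10]. Hence, in both versions, all accumulation points lie in $\Delta$. For $p=0$ the same facts show that the decrease in cost per step is bounded away from zero on compact subsets of $\Omega\setminus\Delta$. ###

(7) **Definition.** A point $\hat z\in\Delta$, with active set $I=J(0,\hat z)$, is *nondegenerate* if

(i) the gradients $\nabla f^j(\hat z)$, $j\in I$, are linearly independent;

(ii) $\nabla L(\hat z)=0$, where $L=f^0+\sum_{j\in I}\mu_jf^j$ and all $\mu_j>0$;

(iii) the quadratic form of $H=\nabla^2L(\hat z)$ is nonsingular on $T=\{h\mid\langle\nabla f^j(\hat z),h\rangle=0,\ j\in I\}$.

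We call $\hat z$ a *saddle* if, in addition, $I\neq\emptyset$ and this form takes a negative value on $T$. ###

Nondegeneracy is generic for sufficiently smooth problems [11]. A nondegenerate point is isolated in $\Delta$, and is a strict local minimizer if the form in (iii) is positive definite.

When studying a saddle we assume $\hat z=0$ and $f^0(0)=0$. We write $\sigma=\max_{j\in I}s_j$ and $\sigma_i=\sigma(z_i)$.

(8) **Lemma.** For feasible $z$ near a saddle, $|\theta_J(z)|$ is bounded away from zero for all $J\subsetneq I$. A number $\varepsilon>0$ passes at $z$ if and only if
$$\varepsilon<\sigma(z)\quad\text{or}\quad\varepsilon^q\le|\theta_I(z)|,$$
and in that case $J(\varepsilon,z)\subset I$.

**Proof:** The multipliers are unique and positive, so $\theta_J(0)<0$ for $J\subsetneq I$. The first assertion follows by continuity.

Both $\sigma$ and $\theta_I$ vanish at $0$. Thus either displayed inequality makes $\varepsilon$ small, so that $J(\varepsilon,z)\subset I$. In the first case the inclusion is strict and (3) holds. In the second, (3) follows from $\theta_{J(\varepsilon,z)}\le\theta_I$. Conversely, if $\varepsilon\ge\sigma(z)$ passes, then $J(\varepsilon,z)\supset I$ and $\theta_I(z)\le-\varepsilon^q$. ###

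Near the saddle we call step $i$ *full* if $J_i=I$, that is, if $\sigma_i\le e_i$. Otherwise we call it *partial*. If $e_i<\varepsilon_i$, then $e_i/\alpha$ has failed the test, and so

(9) $$\sigma_i\le e_i/\alpha,\qquad|\theta_I(z_i)|<(e_i/\alpha)^q .$$

By Lemma (8), $e_i$ is small when $z_i$ is small. For $p=0$, therefore, (9) holds at every step near the saddle.

## 3. A Saddle Which Attracts the Classical Version

Let $z=(u,v,x)\in\mathbb R^3$, abbreviate $y=v-4u+2x^2$, and for $D\ge0$ put

(10) $$f^0=u+v+x^2,\qquad f^1=-u,\qquad f^2=-y\exp(Dx).$$

The cost and the feasible set do not depend on $D$. The origin is a saddle with multipliers $(5,1)$, and $f^0=-x^2$ on the curve $u=y=0$.

(11) **Theorem.** Apply the classical version to (10), with any $\alpha,\gamma\in(0,1)$ and $\varepsilon_0>0$.

(a) Let $D=0$. For every $\beta$ and either $p$, there is a nonempty open set of starting points from which all sequences are infinite and converge to the saddle.

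(b) Let $D=33/\alpha^2$ and $\beta>(3D+3)/(3D+4)$. For $p=1$ there is again such an open set. For $p=0$ no infinite sequence converges to the saddle.

**Proof:** We write $o(1)$ for quantities tending to zero with $z$, and use primes for values after a step. Put $b=2x+Dy$. Then
$$\nabla f^0+5\nabla f^1+\exp(-Dx)\nabla f^2=(0,0,-b).$$
It follows that near the origin

(12) $$|\theta_I|=\frac{|b|}{6+\exp(-Dx)} .$$

For $b\ne0$, the minimum in (2) is attained exactly when the third component of $h$ is $\operatorname{sgn}b$ and the three products are equal. This gives $h=(o(1),o(1),\operatorname{sgn}b)$.

There are two kinds of partial step. In describing them, we let $\operatorname{sgn}0$ be any number in $[-1,1]$.

If $1\notin J_i$, then $h=(-1,-1,-\operatorname{sgn}x)$. Indeed, these are the minimizers of $\langle\nabla f^0,h\rangle$, the minimum is $-2-2|x|$, and they give $\langle\nabla f^2,h\rangle=-3+o(1)$. Call this a *left* step. Since (5) holds for all small $\lambda$,

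(13) $$u'=u-\lambda,\qquad y'=y+(3+o(1))\lambda,\qquad\beta u<\lambda\le u .$$

If $J_i=\{1\}$, then $h=(\frac12+|x|,-1,-\operatorname{sgn}x)$. Call this a *right* step. Every trial step $\lambda\le1$ gives $y'\le y-3\lambda+2\lambda^2\le y-\lambda$, so only small steps are feasible. Consequently

(14) $$u'=u+(\tfrac12+o(1))\lambda,\quad y'=y-(3+o(1))\lambda,\quad(\tfrac\beta3-o(1))y\le\lambda\le(\tfrac13+o(1))y .$$

Put $G=5u+y$ and $R=\{z\in\Omega\mid 0<G<\eta,\ |x|\le0.45G\}$. For both kinds of step,
$$G-(2+o(1))\lambda\le G'<G,\qquad G'\ge(\tfrac52-o(1))\lambda,\qquad|x'|\le\max\{|x|-\lambda,\lambda\}.$$
Since $2/5<0.45<1/2$, partial steps map $R$ into itself when $\eta$ is small. The only point of $\Delta$ in the closure of $R$ is the origin, which is not in $R$. By Remark (6), a sequence which starts in $R$ and takes only partial steps is infinite and converges to the origin.

If $D=0$, then $|\theta_I|\le0.9G/7\le5.4\sigma/7<\sigma$ on $R$. By Lemma (8) all steps are partial. This proves (a).

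Now consider (b) with $p=1$. At points of $R$ where $(D+1)y\le2u$, we have $|b|\le6.5u$. Hence $|\theta_I|<\sigma$ and the step is partial. These points form a set with nonempty interior, and we start there. After a right step,
$$y'\le(1-\beta+o(1))y,\qquad u'\ge(\beta/6-o(1))y .$$
Since $(D+1)(1-\beta)<\beta/3$, we get $(D+1)y'\le2u'$, and the next step is partial. After a left step,
$$s_2'\ge(3\beta-o(1))u>u>e_i=\varepsilon_{i+1},$$
and again the next step is partial. This proves the assertion for $p=1$.

Finally let $p=0$, and suppose that an infinite sequence tends to $0$. A late full step increases $|b|>0$ by $(2+o(1))\lambda$ and changes $\sigma$ by $o(1)\lambda$. Since $b\to0$, there must be infinitely many partial steps.

At a late partial step, (9) and (12) give $|b|<8\sigma/\alpha$, while (9), (13) and (14) give $\lambda\ge\alpha\sigma/4$. Thus $\sigma'\le\sigma+4\lambda\le8\lambda/\alpha$, and
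$$|b'|\ge(3D-3)\lambda-32\lambda/\alpha^2\ge64\lambda/\alpha^2\ge8\sigma'/\alpha .$$
The next step is therefore full. Full steps preserve the inequality $|b|\ge8\sigma/\alpha$, so all later steps are full, a contradiction. ###

## 4. The Essential Properties of the Ellipsoidal Version, and Polak's Scheme

From now on we treat the ellipsoidal version. Norms, gradients, Hessians and orthogonality refer to the inner product defined by $M$. Thus $S$ is the Euclidean unit ball and $|z_{i+1}-z_i|=\lambda_i$.

Fix a saddle. Let $P$ be the orthogonal projector onto $T$, let $A=PHP$, and let $Q\ne0$ be the orthogonal projector onto the negative spectral subspace of $A$. For $J\subsetneq I$, let $\hat h_J$ be the unique solution of (2) at the saddle.

Let $r(z)$ be the projection of $\nabla f^0(z)$ onto $T(z)=\{\nabla f^j(z),\ j\in I\}^\perp$, and write $r_i=r(z_i)$. Since $r$ is also the projection of $\nabla L$, it is $C^1$ near $0$, with $r(0)=0$ and derivative $PH$ at $0$.

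Let $B$ be the closed ball about $0$ of radius $\rho\le2\lambda_s$. The letters $c,C$ denote positive constants independent of $\rho$, $\lambda_s$ and the sequence. The letter $\omega$ denotes quantities which tend to zero with $\rho$, uniformly in $\lambda_s$ and the sequence.

(15) **Essential Properties (S).** The following hold for all $\rho$ below a threshold independent of $\lambda_s$.

(i) On $\Omega\cap B$ we have $c|r|\le|\theta_I|\le C|r|$, $\ c|z|\le|r|+\sigma\le C|z|$, and

(16) $$|z|\le C\big(|r(z)|+\max\{f^0(z),0\}\big).$$

(ii) If $z_i\in B$ and $e_i<\varepsilon_i$, then

(17) $$|r_i|\le Ce_i^q,\qquad|z_i|\le Ce_i .$$

(iii) A partial step with $z_i,z_{i+1}\in B$ reduces $f^0$ by at least $c\lambda_i$. It satisfies $ce_i\le\lambda_i\le C\sigma_i$, $\ |h_i-\hat h_{J_i}|\le C|z_i|^{1/2}$, and

(18) $$|r_{i+1}-r_i-\lambda_iPH\hat h_{J_i}|\le\omega\lambda_i .$$

(iv) A full step with $z_i,z_{i+1}\in B$ reduces $L$, and increases every $s_j$, $j\in I$, by at least $c\lambda_i|r_i|>0$. It satisfies $\lambda_i\ge c|r_i|$ and

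(19) $$\big|r_{i+1}-r_i+\lambda_iAr_i/|r_i|\big|\le\omega\lambda_i,$$

(20) $$|Qr_{i+1}|\ge|Qr_i|-\omega\lambda_i .$$

**Proof:** Let $g$ be the point of least norm in $\operatorname{co}\{\nabla f^j(z)\mid j\in J\cup\{0\}\}$. Then $\theta_J=-|g|$, and (2) is solved by $h=-g/|g|$ if $g\ne0$.

Take $J=I$. As $z\to0$, the weights $\nu_j$ representing $g$ tend to $(1,\mu)/(1+\sum\mu_j)$. They are therefore positive, which implies $\langle\nabla f^j,g\rangle=|g|^2$ for all $j\in I\cup\{0\}$. So the component of $g$ normal to $T(z)$ is $O(|g|^2)$, while its component in $T(z)$ is $\nu_0r$. This compares $\theta_I$ with $r$ and shows that $h=-r/|r|+O(|r|)$.

By (7)(iii), the map $z\mapsto(r,(s_j)_{j\in I})$ has an injective derivative at $0$. This compares $|r|+\sigma$ with $|z|$. Since $\sum\mu_js_j=f^0-L$ and $|L|\le C|z|^2$, (16) follows. Property (ii) follows from (i) and (9).

In a partial step, $|\theta_{J_i}|\ge c$ and the omitted slacks exceed $e_i$. Hence all $\lambda\le ce_i$ are acceptable in Step 2. Also $\lambda_s\ge\rho/2\ge ce_i$, so $\lambda_i\ge ce_i$. The nonnegative quantity $f^0-L$ falls by at least $(c-C\rho)\lambda_i$, whence $\lambda_i\le C\sigma_i$.

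If two compact convex sets are within Hausdorff distance $t$, adding the variational inequalities for their points of least norm gives $|g-g'|^2\le t(|g|+|g'|)$. This yields the bound on $h_i-\hat h_{J_i}$, and (18) follows.

In a full step, $|\theta_I|\ge e_i^q>0$. Taylor's formula shows that all $\lambda\le c|r_i|$ are acceptable, and again $\lambda_s\ge c|r_i|$. The changes in $L$ and $s_j$ come from (5). The formula for $h$ and the bound $|r-Pr|\le C\rho|r|$ give (19). Finally, (20) holds because $A$ commutes with $Q$ and is negative on its range. ###

By (18), a partial step displaces the projected gradient in one of finitely many directions. We require each of them to have an unstable component.

(21) **Assumption.** $QH\hat h_J\ne0$ for every $J\subsetneq I$. ###

This is an open condition on $M$. Lemma (27) will show that, at any given saddle, it holds for almost every $M$.

(22) **Lemma.** Let $p=0$, assume (21), and let $\rho$ be small. There is a constant $c_1>0$ with the following property. If step $i$ is partial and $z_i,\dots,z_k\in B$, with $k>i$, then $|r_k|\ge c_1\sigma_i$ and step $k$ is full.

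**Proof:** Put $\delta=\sigma_i$. By (9), $\alpha\delta\le e_i<\delta$. Properties (ii) and (iii) give
$$|r_i|\le C\delta^q,\qquad f^0(z_i)\le C\delta,\qquad c\delta\le\lambda_i\le C\delta,\qquad|z_{i+1}|\le C\delta .$$
Since $q>1$, (18) and (21) give $|Qr_{i+1}|\ge2c_1\delta$ for a constant $c_1\in(0,1]$.

Suppose the assertion holds at all indices strictly between $i$ and $k$. By (16), $|z_k|\le C(|r_k|+\delta)$. If $|r_k|<c_1\delta$, then $|z_k|\le C\delta$, and property (iv) gives
$$c\,c_1\delta\sum_{i<l<k}\lambda_l\le L(z_{i+1})-L(z_k)\le C\delta^2 .$$
Now (20) yields $|Qr_k|\ge2c_1\delta-\omega\delta>c_1\delta$, a contradiction. Thus $|r_k|\ge c_1\delta$, and in particular $z_k\notin\Delta$.

If step $k$ were partial, (17) would give $|r_k|\le C\sigma_k^q\le\omega|z_k|\le\omega(|r_k|+\delta)$. This contradicts the bound just obtained. ###

(23) **Theorem.** Consider the ellipsoidal version with $p=0$, and a saddle $\hat z$ satisfying (21).

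(a) Whatever $\lambda_s$ and $z_0$ may be, no infinite sequence converges to $\hat z$.

(b) There are $\bar\lambda,c,C>0$ such that the following holds for every $\lambda_s\le\bar\lambda$ and every $z_0\in\Omega\setminus\{\hat z\}$. With $d=\min\{|z_0-\hat z|,\lambda_s\}$,
$$|z_i-\hat z|\ge cd^2\quad\text{for all }i,$$
and at most $C(1+|\log d|)$ consecutive iterates lie within distance $2\lambda_s$ of $\hat z$.

**Proof:** By Lemma (22), a sequence converging to $\hat z=0$ eventually takes only full steps. These strictly increase $\sigma$, which therefore cannot tend to zero. This proves (a).

For (b), take $\rho=2\lambda_s\le1$ and consider a maximal run of consecutive iterates in $B$. Since steps have length at most $\lambda_s$, its first point $z_a$ satisfies $|z_a|\ge d$.

First let $z_k$ be a point of the run reached from $z_a$ by full steps only. We may assume $|z_k|<d/2$. The steps taken before the norm first falls below $d/2$ have total length at least $d/2$, and each starts at a point where $|r|+\sigma\ge cd$. If $\sigma\ge cd/2$ at one of these points, then $\sigma_k\ge cd/2$, because the slacks increase. Otherwise $|r|\ge cd/2$ at all of them, and property (iv) gives $\sigma_k\ge cd^2$. In both cases $|z_k|\ge cd^2$.

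If the run contains a partial step, let $i$ be the first. We have just shown that $|z_i|\ge cd^2$, so (17) gives $\sigma_i\ge cd^2$. By Lemma (22), all later points of the run satisfy $|z_k|\ge c|r_k|\ge cd^2$. This proves the distance bound.

The run contains at most one partial step, so it remains to bound the length of a string of full steps in $B$. For such a step put $v=r/|r|$. Summing (5) with weights $(1,\mu)$ gives
$$L(z+\lambda h)-L(z)\le\gamma\lambda\langle\nabla L,h\rangle,\qquad\langle\nabla L,h\rangle=-(1+O(\omega))|r| .$$
By Taylor's formula,

(24) $$\lambda\langle v,Av\rangle\le2(1-\gamma)|r|+\omega(|r|+\lambda).$$

Let $W=\langle r,A^+r\rangle-|Qr|^2$, where $A^+$ is the pseudoinverse. By (19),
$$W'-W\le-2\lambda|r|+\lambda^2\langle v,Av\rangle-\lambda^2|AQv|^2+\omega\lambda(|r|+\lambda).$$
Choose $\eta>0$ so small that $(1+\eta)(1-\gamma)<1$ and that $\eta\langle v,Av\rangle+|AQv|^2$ is positive definite on $T$. Write $\langle v,Av\rangle=(1+\eta)\langle v,Av\rangle-\eta\langle v,Av\rangle$ and apply (24) to the first part. Since $v$ is within $C\rho$ of $T$, we obtain
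$$W'-W\le-c\lambda(|r|+\lambda)\le-c|r|^2 .$$

Now $|W|\le C|r|^2$. Moreover, (3) and (17) give $|r_i|\ge ce_i^q\ge c|z_i|^q\ge cd^{2q}$. Hence
$$W'\le W-c(|W|+d^{4q}).$$
Thus $W$ decays geometrically while it exceeds $d^{4q}$, crosses $[-d^{4q},d^{4q}]$ in a bounded number of steps, and then grows geometrically in modulus. As $W$ is bounded on $B$, the string has at most $C(1+|\log d|)$ steps. ###

(25) **Remark.** The condition $q>1$ cannot be omitted. Take $q=1$ and $M$ the identity, and minimize $y+xy-x^2$ subject to $-y\le0$. The origin is a saddle satisfying (21).

Choose a power $\kappa$ of $\beta$ with $\kappa<1-\beta$, and put $\lambda_i=\lambda_s\kappa^{i+N}$ and $h=-\nabla f^0/|\nabla f^0|$. For large $N$, the contraction principle in the space of bounded sequences solves $z_i=-\sum_{l\ge i}\lambda_lh(z_l)$. Uniformly in $i$, as $N\to\infty$,
$$z_i=\frac{\lambda_i}{1-\kappa}\big((0,1)+o(1)\big).$$
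Here $|\theta_I(z_i)|=(\frac12+o(1))\sigma_i$, so $J_i=\emptyset$. The step $\lambda_i$ is acceptable and all larger trial steps are infeasible. Thus the algorithm generates this sequence, for either $p$ and any $\varepsilon_0$. The same construction works for all $M$ near the identity. ###

## 5. Zoutendijk's Scheme and Convergence to Minimizers

When $p=1$, several partial steps may occur before the whole set $I$ is examined again, and their displacements may cancel. Full steps may take part in the cancellation as well. We therefore strengthen (21), using the limiting forms of (18) and (19).

(26) **Definition.** A *word* is a sequence of moves on $T$, starting from $r=0$. Each move is either *partial*,
$$r\mapsto r+tPH\hat h_J\qquad(J\subsetneq I),$$
or *full*,
$$r\mapsto r-tAr/|r|\qquad(\text{allowed only if }r\ne0),$$
where $t$ is an integer power of $\beta$. The matrix $M$ is *nonresonant* if every nonempty finite word ends at a point with $Qr\ne0$. ###

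Assumption (21) is this condition for words of length one.

(27) **Lemma.** For a given saddle and $\beta$, almost every $M$ is nonresonant.

**Proof:** Use fixed linear coordinates $z=(x,y)\in T\times\mathbb R^I$, where $y_j=df^j(0)z$. Positive definite forms are parametrized diffeomorphically by
$$z^TMz=M_1(x-\Gamma y)+M_2(y),$$
where $M_1,M_2$ are positive definite forms and $\Gamma:\mathbb R^I\to T$ is linear.

At the saddle, the objective in (2) depends only on $y$. Hence $\hat h_J=(\Gamma y_J,y_J)$, where $y_J$ depends only on $M_2$. Since $\hat h_J$ is a descent direction, $\mu^Ty_J>0$. The norm and the operators $A,Q$ on $T$ depend only on $M_1$. Also $PH\hat h_J=Fy_J$, where $F=A\Gamma+F_0$ and $F_0$ depends only on $M_1$.

The operator $A$ is invertible on $T$. There are countably many finite lists of moves, and the exceptional set of each is semialgebraic. By Fubini's theorem, it suffices to fix $M_1,M_2$ and one list, and to show that the exceptional $F$ form a null set.

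Let $Y$ be the sum of the vectors $ty_J$ over the partial moves of the list. The first move is partial, so $\mu^TY>0$. Thus $QFY\neq0$ for almost every $F$. Fix such an $F$. For $\xi\in\mathbb C$, consider the polynomial system consisting of $r_0=0$, $Qr_N=0$, and, according to the type of move $l=0,\dots,N-1$,
$$r_{l+1}=r_l+\xi t_lFy_{J_l}\qquad\text{or}\qquad r_{l+1}=r_l-t_l\zeta_lAr_l,\quad\zeta_l^2M_1(r_l)=1 .$$
The projection of a complex algebraic set is constructible (Chevalley's theorem, see [3]). Hence the set of $\xi$ for which this system is solvable is finite or has finite complement in $\mathbb C$.

For real $\xi$, induction shows that every solution is real, with $|\zeta_lr_l|=1$. Summing the equations then gives $|\xi|\,|QFY|\le\|A\|\sum t_l$. So the system has no solution for large real $\xi$, and the set in question is finite. Almost every line through the origin thus contains only finitely many exceptional $F$. Integration in polar coordinates completes the proof. ###

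(28) **Theorem.** Fix a saddle, and fix $\alpha,\beta,\gamma,\lambda_s$ and $q>1$. For almost every pair $(M,\varepsilon_0)$, no infinite sequence of the ellipsoidal version with $p=1$ converges to this saddle, whatever its starting point.

**Proof:** Let $M$ be nonresonant, and suppose that $z_i\to0$. We show that $\varepsilon_0$ belongs to a null set which does not depend on the sequence.

We have $f^0(z_i)>0$ for all $i$, and $e_i\to0$ by Lemma (8). There are infinitely many partial steps, since full steps increase $\sigma$. If $i<k$ are consecutive indices at which the tolerance is reduced, call the steps $i,\dots,k-1$ a *stage*. They use a common tolerance $\delta=e_i$. We consider only sufficiently late stages.

*(i) Estimates for a stage.* By (17), both ends of the stage satisfy $|r|\le C\delta^q$ and $|z|\le C\delta$. Hence $0<f^0\le C\delta$ throughout. By property (15)(iii), the stage has at most $C$ partial steps, each of length between $c\delta$ and $C\delta$.

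Let $R=\max_{i\le l\le k}|z_l|$, and let $E$ be the total decrease of $L$ in the full steps. The partial steps change $L$ by at most $CR\delta$, so
$$E\le C(\delta^2+R\delta).$$
Suppose that $R/\delta$ exceeds a large constant. By (16), $|r_l|\ge cR$ whenever $|z_l|\ge R/2$. After attaining $R$, the norm must fall below $R/2$ by the end of the stage. The full steps taken up to the first such return have total length at least $R/2-C\delta\ge R/4$. Thus $E\ge cR^2$, which bounds $R/\delta$. We conclude that

(29) $$R\le C\delta,\qquad E\le C\delta^2,\qquad\sum_{\text{full}}\lambda_l|r_l|\le C\delta^2 .$$

Since $\sum\mu_js_j=f^0-L$, the full steps of a stage increase each $s_j$, $j\in I$, by a total of at most $C\delta^2$.

*(ii) Only finitely many stages begin with a partial step.* Otherwise take a sequence of such stages. In each, divide the vectors $r_l$ and the lengths $\lambda_l$ by the length of its first step. The scaled $r$ tends to zero at both ends of the stage, and the scaled lengths are integer powers of $\beta$.

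We construct an infinite word by passing to successive subsequences. The first step is partial and has scaled length one. Suppose the first $N\ge1$ steps have fixed index sets and scaled lengths. By (18) and (19), the scaled $r$ after these steps converges to the end point of the corresponding word. This point is nonzero by nonresonance, so all but finitely many of the stages have another step. Its scaled length is bounded above by (29), and below by (15)(iii) or (15)(iv). It therefore takes finitely many values. Along a subsequence, both this length and the index set are constant, which extends the word.

The infinite word has finitely many partial moves. By (29), its full moves satisfy $\sum t_l|r_l|<\infty$, and they also satisfy $t_l\ge c|r_l|$. But after the last partial move $|Qr_l|$ is positive and nondecreasing. This is a contradiction.

*(iii) The restriction on $\varepsilon_0$.* All late stages now begin with a full step, yet infinitely many contain a partial step. At the first partial step $l$ of such a stage, $\sigma_{l-1}\le\delta<\sigma_l$. By (i), there is an index $j\in I$ with

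(30) $$|s_j(z_l)-\delta|\le C\delta^2 .$$

Among any $|I|+1$ successive stages containing partial steps, two have the same $j$. Let their tolerances be $\delta=\varepsilon_0\alpha^a$ and $\varepsilon_0\alpha^{a'}$, with $a'>a$.

Between the two occurrences of (30), full steps change $s_j$ by $O(\delta^2)$, because the tolerances of successive stages decrease geometrically. The number of partial steps is bounded, and each changes $s_j$ by $-\lambda\langle\nabla f^j(0),\hat h_J\rangle+O(\delta^{3/2})$. Consequently there is an integer $N$ such that, for infinitely many $a$, an inequality of the form

(31) $$\Big|\varepsilon_0(\alpha^a-\alpha^{a'})-\sum_{\nu}\lambda_s\beta^{\ell_\nu}\langle\nabla f^j(0),\hat h_{J_\nu}\rangle\Big|\le N\alpha^{3a/2}$$

holds, with at most $N$ terms in the sum. After enlarging $N$, we may replace $a'$ by $\min\{a',2a\}$ and discard the terms with $\beta^{\ell_\nu}<\alpha^{2a}$.

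For fixed $M$ and $N$, there remain $O(a^{N+1})$ possible inequalities for each $a$. Each confines $\varepsilon_0$ to an interval of length at most $2N\alpha^{a/2}/(1-\alpha)$. The sum of all these lengths is finite. By the Borel–Cantelli lemma, the values of $\varepsilon_0$ which satisfy (31) for infinitely many $a$ form a null set, and so does the union over $N$. The corresponding set of pairs $(M,\varepsilon_0)$ is Borel, so Fubini's theorem and Lemma (27) finish the proof. ###

(32) **Corollary.** Suppose that $\Omega$ is compact, that all points of $\Delta$ are nondegenerate, and that those without active constraints are local minimizers. Consider the ellipsoidal version.

(a) Let $p=0$, let $M$ satisfy (21) at every saddle, and let $\lambda_s$ be sufficiently small. From every $z_0\in\Omega$ which is not a saddle, the sequence stops at or converges to a strict local minimizer. For each $\eta>0$, at most $C_\eta(1+|\log d|)$ iterates are farther than $\eta$ from the set of local minimizers. Here $d$ is the smaller of $1$ and the distance from $z_0$ to the saddles, and $C_\eta$ is independent of $z_0$.

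(b) Let $p=1$ and fix $\lambda_s$. For almost every $(M,\varepsilon_0)$ such that distinct points of $\Delta$ are more than $6\lambda_s$ apart, every infinite sequence converges to a strict local minimizer.

**Proof:** The set $\Delta$ is finite, and we may assume the separation condition in (a) as well. By Remark (6), an infinite sequence approaches $\Delta$. Its steps have length at most $\lambda_s$, so it converges to one point of $\Delta$. Theorems (23) and (28) exclude saddles as limits, and Theorem (23)(b) also excludes them as stopping points in case (a).

For $p=0$, Remark (6) bounds the number of iterates at distance at least $\min\{\eta,2\lambda_s\}$ from $\Delta$, independently of $z_0$. Every run within distance $2\lambda_s$ of a saddle is followed by such an iterate. The number of these runs is therefore bounded, and Theorem (23)(b) bounds their lengths. ###

The hypothesis on points without active constraints can always be met by the usual transcription: minimize $t$ subject to $z\in\Omega$ and $f^0(z)\le t\le\bar t$, where $\bar t>\max_\Omega f^0$. This preserves compactness and nondegeneracy, and puts every F. John point on the boundary.

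## Conclusion

The two classical antijamming schemes satisfy the same first order convergence theorem, but they can behave differently at a nondegenerate saddle, and either can be attracted to one from an open set. In the ellipsoidal version with generic parameters, the steps which omit a constraint prevent every infinite sequence from converging to a given nondegenerate boundary saddle. With resetting and small steps, we also obtained uniform bounds on the closest approach and on the escape time.

The constants in these bounds depend on the problem and on the margin in (21). We have not obtained corresponding uniform bounds for Zoutendijk's scheme, and we do not know whether the ellipsoid can be replaced by a polytope when $q>1$.

## References

[1] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," arXiv:1912.07146, (2019).

[2] N. Hallak and M. Teboulle, "Finding second-order stationary points in constrained minimization: a feasible direction approach," J. O. T. A., 186, (2020) 480-503.

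[3] J. Harris, Algebraic Geometry: A First Course, Springer, New York, (1992).

[4] L. M. Kreusser, S. J. Osher and B. Wang, "A deterministic gradient-based approach to avoid saddle points," European J. Applied Mathematics, 34, (2023).

[5] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, (2017).

[6] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv:2507.13804, (2025).

[7] M. Nouiehed, J. D. Lee and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv:1810.02024, (2018).

[8] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," Annals of Probability, 18, (1990) 698-712.

[9] E. Polak, Computational Methods in Optimization: A Unified Approach, Academic Press, New York, (1971).

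[10] E. Polak and S. Tishyadhigama, "New convergence theorems for a class of feasible directions algorithms," Memorandum No. UCB/ERL M78/25, University of California, Berkeley, (revised 1980).

[11] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," Mathematics of Operations Research, 4, (1979) 425-430.

[12] G. Zoutendijk, Methods of Feasible Directions, Elsevier, Amsterdam, (1960).
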